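# Learning Subspaces with Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix Winnow learns which instances are close to a hidden subspace of rank $r$, but its hypotheses have full rank. We determine the price of requiring the hypothesis to be a subspace as well. For every $s>r$, a polynomial time algorithm finds a subspace of rank at most $s$ with expected error at most $\Pr[\chi^2_s<r]$, in any dimension and on any sample of vectors. This constant is optimal. Improving it is NP-hard whenever it is at most $1/(s+2)$. For all $s$, improving it under arbitrarily little noise would refute the randomized Exponential Time Hypothesis. The algorithm rests on an exact anisotropic form of the Johnson–Lindenstrauss lemma, obtained by reweighting Gaussian vectors by the inverse of the volume they span. We extend the bound to instance matrices of any rank and give a version of Matrix Winnow that predicts with subspaces.

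## 1. Introduction

Suppose a vector in $\mathbb R^n$ is labeled positive when its projection onto a hidden $r$ dimensional subspace has squared length at least $\theta$, and negative when it is orthogonal to that subspace. For $\theta=\frac12$, Warmuth (2007) showed that such labels can be predicted with $O(r\log\frac nr)$ mistakes. His algorithm uses a matrix of full rank and never exhibits a subspace. He left open whether finding a consistent hypothesis of low rank is NP-hard and, more broadly, how rank constraints can be handled.

We show that the answer is a chi-square tail. Let the learner output a subspace of rank at most $s$ and use the threshold $\beta\theta$, where $0<\beta\le1$ and $s\ge\beta r+1$. We give a polynomial time algorithm that never errs on a negative example and errs on each positive example with probability at most
$$\Pr[\chi_s^2<\beta r].$$
We prove a matching NP-hardness result when this quantity is at most $1/(s+2)$. For the remaining parameters the matching lower bound assumes the randomized Exponential Time Hypothesis (ETH) and an arbitrarily small fraction of outliers.

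For disjunctions, the corresponding task is Set Cover. Consistency with $m$ examples then costs a *factor* of $\ln m$ in the size of the hypothesis (Feige, 1998; Dinur & Steurer, 2014). For subspaces the cost turns out to be an *additive* $O(\sqrt{r\log m}+\log m)$. If the threshold may be lowered by any constant factor, then rank $r$ itself gives error $e^{-\Omega(r)}$.

The algorithm rounds a matrix $W$ with eigenvalues in $[0,1]$ to a random projection $Q$. The key fact is that the distribution of $x^\top Qx$ can be written down exactly, for every $x$, in terms of one scalar random variable. We first treat instances of the form $xx^\top$. At the end of the paper we handle instance matrices of any rank, losing a factor of 4 in the error, and return to the online setting.

### 1.1. Related Work

When $W$ is a multiple of the identity, our $Q$ is the uniformly random projection of Johnson & Lindenstrauss (1984). For general $W$, the usual way to reduce rank is to average outer products of Gaussian vectors with covariance $W$ (see e.g. So et al., 2008). This also produces chi-square variables, but it does not keep the eigenvalues below one and so does not yield a subspace.

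With the eigenvalue constraint, the closest results concern fair principal component analysis. Tantipongpipat et al. (2019) satisfy $m$ constraints with rank $r+O(\sqrt m)$, or with rank $r$ up to a factor $1-O(\sqrt m/r)$. Corollary 1 makes the dependence on $m$ logarithmic. Song et al. (2024) lose multiplicative factors in both rank and cost. Varadarajan et al. (2007) and Deshpande et al. (2011) keep the rank and approximate the distances to the subspace.

Dereziński et al. (2020) showed that the *expected* projection onto the span of Gaussian vectors is *approximately* a matrix of the form (3) below. Dereziński et al. (2019) obtain exact expectation formulas by reweighting a sample by its squared volume. We reweight by the inverse volume and obtain an entire distribution. Our Lemma 4 has as a limiting case a monotonicity property of gamma distributions proved by Pinelis (2021).

Our NP-hardness proof uses the subspace form of Smooth Label Cover and the random sign test of Guruswami et al. (2016) and Briët et al. (2017). The ETH bound starts from Harrow & Montanaro (2013), whose result Barak et al. (2012) applied to the $2\to4$ norm. It uses a central limit theorem for Gaussian polynomials in the manner of De & Servedio (2014).

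## 2. Notation and Some Probability

All projections are orthogonal, and $|\cdot|$ is the Euclidean or Frobenius norm. Let
$$\mathcal W_q=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le q\}.$$
As is customary, we describe algorithms in exact real arithmetic and treat semidefinite programs as exactly solvable.

Let $F_s$ and $f_s$ be the distribution function and density of $\chi^2_s$. We use three standard facts:
$$F_s(s-2\sqrt{sL})\le e^{-L},\qquad F_s(s)\ge\tfrac12,\qquad qf_s(q)\le\tfrac s2F_s(q).\tag{1}$$
The first is in Laurent & Massart (2000). The last follows by bounding $e^{-z/2}\ge e^{-q/2}$ in the integral for $F_s(q)$.

If $Y$ is a centered Gaussian vector in $\mathbb R^s$ with $\mathbb E|Y|^2=S$, then
$$\Pr[|Y|^2<q]\ \ge\ F_s\big(s\min(1,q/S)\big).\tag{2}$$
For $S>q$ this is Theorem 2 of Roosta-Khorasani et al. (2015). The case $S\le q$ follows by scaling $Y$ up.

Let $0\preceq W\preceq I$ have eigenvalues $w_i$. For $z>0$ define
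$$W(z)=zW(I-W+zW)^{-1}.\tag{3}$$
This operation multiplies the odds $w_i/(1-w_i)$ by $z$. Hence $W(z)$ is nondecreasing in $z$, and $W(1)=W$.

If $W\in\mathcal W_{s-1}$ has rank greater than $s$, we let $\tau$ be a positive random variable with density proportional to
$$z^{s/2-1}\prod_i(1-w_i+zw_i)^{-1/2}.\tag{4}$$
This is integrable because fewer than $s$ of the $w_i$ equal one and more than $s$ are positive. The log-density $\psi$ of $\ln\tau$ satisfies
$$\psi'(\xi)=\tfrac12\big(s-\operatorname{tr}W(e^\xi)\big),\tag{5}$$
so $\psi$ is concave.

## 3. Finding a Close Subspace

The Close to Subspace problem of Warmuth (2007) accepts any consistent positive semidefinite matrix of rank $r$ as output. Read literally, it is in P, because the output can be scaled. Let $b_0,\dots,b_k$ be a basis of the common kernel of the negative instances. This kernel contains the hidden subspace, so no positive instance annihilates it. With $m$ examples, some $\alpha\in\{0,\dots,mn\}$ therefore gives a vector $u=\sum_i\alpha^ib_i$ that no positive instance annihilates. Extend $u$ to $r$ independent vectors of the kernel and output a large multiple of the sum of their outer products.

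The real question is thus to find a *projection*.

**Proper Close to Subspace Problem** $(r,s,\beta)$

**Input:** A threshold $\theta>0$ and examples $(X_t,y_t)$ with $0\preceq X_t\preceq I$ and $y_t=\pm1$, such that some projection $P$ of rank $r$ satisfies
$$\operatorname{tr}(PX_t)\ge\theta\ \text{ if }y_t=+1,\qquad \operatorname{tr}(PX_t)=0\ \text{ if }y_t=-1.\tag{6}$$

**Output:** A projection $Q$ of rank at most $s$ with $\operatorname{tr}(QX_t)=0$ on the negative examples. Its *error* is the fraction of positive examples with $\operatorname{tr}(QX_t)<\beta\theta$.

The lower bounds need only positive examples of the form $X_t=x_tx_t^\top$.

**Theorem 1.** *Fix integers $r,s\ge1$ and reals $\beta\in(0,1]$ and $\delta>0$, and let $q=\beta r$. Given $\theta$ and vectors $x_t$, consider three cases.*

*(a) Some projection $P$ of rank $r$ has $|Px_t|^2\ge\theta$ for all $t$.*

*(a′) The same holds for all but a $\delta$ fraction of the $t$.*

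*(b) Every projection of rank at most $s$ has error at least $F_s(q)-\delta$.*

*If $F_s(q)\le1/(s+2)$, then distinguishing (a) from (b) is NP-hard. For all parameters, (a′) cannot be distinguished from (b) in randomized polynomial time unless the randomized ETH fails.*

We need one source of hardness for each claim.

**Lemma 1** (Guruswami et al., 2016; Briët et al., 2017). *For every $\eta\in(0,1)$ there is an $R$ such that, given a finite set $V$ and a subspace $H\subseteq(\mathbb R^R)^V$, it is NP-hard to distinguish the following cases.*

*Yes: $H$ contains a vector $b$ whose blocks $b_v$ are all standard basis vectors.*

*No: every $b\in H$ with $\mathbb E_v|b_v|^2\le1$ has $\|b_v\|_\infty\le\eta$ for all but an $\eta$ fraction of the $v\in V$.*

This is the content of Section 3 of Briët et al. (2017). Their Lemma 3.6 shows that in the No case fewer than $\epsilon^2|V|$ blocks have 4-norm above $\epsilon$ and 2-norm at most $1/\epsilon$. Take $\epsilon=\eta/2$ and apply Markov's inequality to the 2-norms.

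**Lemma 2.** *For every $\eta>0$, a 3-CNF formula with $\ell$ clauses can be mapped in time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$ to a subspace $\mathcal L\subseteq\mathbb R^N\otimes\mathbb R^N$ with the following property. If the formula is satisfiable, then $h\otimes h\in\mathcal L$ for some unit vector $h$. Otherwise the projection of every $f\otimes f'$ onto $\mathcal L$ has length at most $\eta|f||f'|$.*

*Proof.* Harrow & Montanaro (2013) give a protocol for 3-SAT with two unentangled proofs of $\sqrt\ell\,\mathrm{polylog}\,\ell$ qubits, perfect completeness and soundness $\eta^2$. Let $\Pi$ project onto the eigenspace of its acceptance operator for the eigenvalue one. In the satisfiable case $\Pi$ fixes a complex unit vector $a\otimes b$. Otherwise $\operatorname{tr}(\Pi(\rho\otimes\rho'))\le\eta^2$ for all density matrices $\rho,\rho'$.

Identify $\mathbb R^N$ with the Hermitian operators on the pair of proof registers. Elements $Z$ of $\mathbb R^N\otimes\mathbb R^N$ then act on two such pairs. Let $\Pi$ act on the first register of the first pair and the second register of the second pair. Define $\mathcal L$ as the range of the projection $Z\mapsto\Pi Z\Pi$.

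In the satisfiable case take $h=(a\otimes b)(a\otimes b)^*$. In the other case, $f^2$ and $f'^2$ are density matrices for unit $f,f'$, so
$$|\Pi(f\otimes f')\Pi|^2\le\operatorname{tr}(\Pi(f^2\otimes f'^2))\le\eta^2.\qquad\square$$

*Proof of Theorem 1.* We describe the instances as linear functionals $x$ on a Euclidean space $\mathcal A$. Rescaling only changes $\theta$, so their lengths are immaterial. If $\mathcal A$ lies in a larger space, then the compression to $\mathcal A$ of a projection of rank $s$ is dominated by a projection of rank at most $s$. For (b) it therefore suffices to study $\sum_ix(a_i)^2$ for at most $s$ orthonormal vectors $a_i\in\mathcal A$.

*NP-hardness.* Take $H$ from Lemma 1. Let $\mathcal A=H^r$, with $|a|^2=\mathbb E_v\sum_j|a^j_v|^2$, and let $\theta=r$. For each $v\in V$ and each $\sigma_1,\dots,\sigma_r\in\{\pm1\}^R$ include the instance
$$x(a)=\sum_{j=1}^r\sigma_j\cdot a^j_v.$$
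In the Yes case, let $a_i$ have $b$ in position $i$ and zero elsewhere. These $r$ vectors are orthonormal and $x(a_i)=\pm1$, so (a) holds.

In the No case, pad the given orthonormal vectors with zeros to get $a_1,\dots,a_s$. For fixed $v$, the vector $(x(a_i))_{i\le s}$ is a sum of fixed vectors $c\in\mathbb R^s$ with independent random signs. Let $S_v=\sum|c|^2$, so that $\mathbb E_vS_v\le s$. For all but an $rs\eta$ fraction of the $v$, every $|c|$ is at most $\eta\sqrt s$.

Fix $q'<q$ with $F_s(q')\ge F_s(q)-\delta/2$. Choose a smooth $\phi:\mathbb R^s\to[0,1]$ that equals one for $|y|^2\le q'$ and zero for $|y|^2\ge q$. Replace the signs by standard Gaussians one at a time. By Taylor's theorem this changes $\mathbb E\phi$ by $O(\sum|c|^3)$, which is $O(\eta S_v)$ for the above $v$. The implied constants depend only on $r,s,q,q'$. By (2), the error is at least
$$\mathbb E_v\,G(S_v)-O(\eta),\qquad\text{where } G(S)=F_s\big(s\min(1,q'/S)\big).$$

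We claim that $G$ lies above its tangent at $S=s$, that is,
$$G(S)\ge F_s(q')+q'f_s(q')(1-S/s).$$
Note that $q'<s$, because $F_s(q')<\frac12$. For $S>q'$ we have $G'(S)=-z^2f_s(z)/(sq')$ with $z=sq'/S<s$. Since $z^2f_s(z)$ increases on $(0,s]$, the function $G$ is convex on $[q',\infty)$, and the claim holds there. For $S<q'$, (1) bounds the right side by $(1+\frac s2)F_s(q')\le\frac12\le G(S)$.

Averaging the claim gives $\mathbb E_vG(S_v)\ge F_s(q')$. Thus (b) holds for small $\eta$.

*Hardness under ETH.* Fix $\theta<r$ with $F_s(\beta\theta)\ge F_s(q)-\delta/3$. For a standard Gaussian $\zeta$, code the first $r$ binary digits of $F_1(\zeta^2)$ as $\pm1$. These are even, centered, orthonormal functions of $\zeta$ whose squares sum to $r$. Truncate their Hermite expansions at a large constant degree $D$ and orthonormalize. We obtain orthonormal polynomials $\phi_i=\sum_{k=2}^Dc_{ik}H_k$ with
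$$\Pr\Big[\sum_{i\le r}\phi_i(\zeta)^2<\theta\Big]\le\delta/3.$$
Here the $H_k$ are the orthonormal Hermite polynomials.

Take $\mathcal L$ from Lemma 2. Let $\mathcal A_k$ be the space of symmetric tensors in $\mathcal L\otimes(\mathbb R^N)^{\otimes(k-2)}$, and let $\mathcal A=\bigoplus_{k=2}^D\mathcal A_k$. For $g\sim N(0,I_N)$, let $\mathbf H_k(g)$ be the symmetric tensor with $\langle\mathbf H_k(g),u^{\otimes k}\rangle=H_k(u\cdot g)$ for all unit $u$. Our random instance is
$$x_g(a)=\sum_{k=2}^D\langle\mathbf H_k(g),a^{(k)}\rangle .$$
It satisfies $\mathbb E\,x_g(a)^2=|a|^2$.

If the formula is satisfiable, then the vectors $a_i=(c_{ik}h^{\otimes k})_k$ are orthonormal in $\mathcal A$ and $x_g(a_i)=\phi_i(h\cdot g)$. Their span reaches $\theta$ with probability at least $1-\delta/3$.

Suppose it is unsatisfiable. Let $u\in\mathcal A_k$ with $|u|\le1$, and reshape $u$ into an $N^j\times N^{k-j}$ matrix $U$, where $0<j<k$. By symmetry, $u$ is fixed by the projection onto $\mathcal L$ in the factors $j$ and $j+1$. This projection shrinks every product of a $j$-tensor and a $(k-j)$-tensor by a factor $\eta$, as one sees by expanding the other factors in an orthonormal basis. Hence $U$ has operator norm at most $\eta$, and $|UU^\top|\le\eta$.

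We now use the central limit theorem of Nualart & Peccati (2005) and Peccati & Tudor (2005). It concerns a sequence of tuples of variables $\langle\mathbf H_k(g),u\rangle$, of fixed length and fixed degrees, where $N$ may vary. If the covariances converge and all the $|UU^\top|$ tend to zero, then the tuples converge in law to a centered Gaussian vector.

By passing to subsequences, we see that $(x_g(a_i))_i$ tends to a standard Gaussian vector as $\eta\to0$. The convergence is uniform over unsatisfiable formulas and over orthonormal families of size at most $s$. For a small constant $\eta$, every such family therefore has
$$\Pr\Big[\sum_ix_g(a_i)^2<\beta\theta\Big]\ge F_s(q)-2\delta/3.$$

Finally, draw $O((\dim\mathcal A)^2/\delta^2)$ instances. Quadratic threshold functions have VC dimension $O((\dim\mathcal A)^2)$. So with probability $0.9$, all the probabilities above are within $\delta/3$ of their empirical values, and we are in case (a′) or (b) respectively. The reduction takes time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$. □

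These instances have a small threshold. To get the threshold $\frac12$ of Warmuth (2007), add a coordinate and use $X_t=(\frac12-\theta)\oplus x_tx_t^\top$. The rank of the target grows by one, and $\operatorname{tr}(QX_t)\ge\frac12$ still forces $|Qx_t|^2\ge\theta$. So already for targets of rank two, it is NP-hard to find a consistent projection of any constant rank.

## 4. The Algorithm

The learner first solves a semidefinite program to find a matrix $W\in\mathcal W_r$ that satisfies (6) in place of $P$. It then calls Algorithm 1 on $\beta W$.

---

**Algorithm 1** Inverse Volume Rounding$(W,s)$, for $W\in\mathcal W_{s-1}$

1. If $\operatorname{rank}W\le s$, return the projection onto the range of $W$.
2. Split $W=I_k\oplus W_\circ\oplus0$ in its eigenbasis, where $0\prec W_\circ\prec I$.
3. Draw $\tau$ from the density (4).
4. Draw $v_1\sim N(0,W_\circ(\tau))$.
5. Draw $v_2,\dots,v_{s-k}\sim N(0,K)$ independently, where $K=W_\circ(I-W_\circ)^{-1}$.
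6. Return $Q=I_k\oplus Q_\circ\oplus0$, where $Q_\circ$ projects onto the span of the $v_j$.

---

The range of $Q$ lies in the range of $W$, so $Q$ annihilates every negative instance. The first vector is drawn differently from the others. We will see that this amounts to drawing all of them from $N(0,K)$ and reweighting by the inverse of the volume they span.

## 5. The Bound

We first compute the distribution of $x^\top Qx$. Then we show that the worst $W$ is one whose eigenvalues are all tiny. In both lemmas, $W\in\mathcal W_{s-1}$ has rank greater than $s$.

**Lemma 3.** *For every $x\in\mathbb R^n$, the random variables $x^\top Qx$ and $x^\top W(\tau)x$ have the same distribution.*

*Proof.* Both $Q$ and $W(\tau)$ agree with $W$ on its eigenspaces for 0 and 1. Also (4) is the same for $(W,s)$ and $(W_\circ,s-k)$. So we may assume that $W=W_\circ$.

Let $\mu$ be the law of an $n\times s$ matrix $A$ with independent $N(0,K)$ columns. On pairs $(A,c)$ with $c\in\mathbb R^s$, consider the measure
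$$e^{-|Ac|^2/2}\,\mu(dA)\,dc.$$
We find the law of $v=Ac$ in two ways.

First fix $c$ and let $z=|c|^2$. Under $\mu$ we have $v\sim N(0,zK)$. The weight $e^{-|v|^2/2}$ has mean $\det(I+zK)^{-1/2}$, and it changes the covariance of $v$ to $((zK)^{-1}+I)^{-1}=W(z)$. In polar coordinates, $|c|^2$ thus has density proportional to $z^{s/2-1}\det(I+zK)^{-1/2}$, which is proportional to (4). So the measure is finite. After normalizing it we may put $\tau=|c|^2$, and then $v\sim N(0,W(\tau))$ given $\tau$.

Next multiply $A$ on the right by an orthogonal matrix with first column $c/|c|$. This preserves both $\mu$ and the range of $A$, and afterwards the weight involves only the first column. Hence the projection onto the range of $A$ is distributed as the output $Q$.

Now fix $A$ instead. Its marginal weight is proportional to the inverse volume $\det(A^\top A)^{-1/2}$, and $c\sim N(0,(A^\top A)^{-1})$. Therefore $v$ is Gaussian with covariance $A(A^\top A)^{-1}A^\top=Q$.

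Computing $\mathbb E\,e^{i\lambda x^\top v}$ from the two descriptions gives
$$\mathbb E\,e^{-\lambda^2x^\top Qx/2}=\mathbb E\,e^{-\lambda^2x^\top W(\tau)x/2}\qquad\text{for all real }\lambda.$$
A nonnegative random variable is determined in law by its Laplace transform. □

**Lemma 4.** *If $\operatorname{tr}W\le q\le s-1$, then $\Pr[\tau<1]\le F_s(q)$.*

*Proof.* Since $F_s$ is increasing, we may take $q=\operatorname{tr}W$. Let $Z=\chi_s^2/q$, whose density is proportional to $z^{s/2-1}e^{-qz/2}$. Define
$$d(z)=z-1-\ln z,\qquad h(z)=\exp\Big(\tfrac12\sum_id\big(1+w_i(z-1)\big)\Big).$$
The density (4) is proportional to $h$ times the density of $Z$. As $\Pr[Z<1]=F_s(q)$, it suffices to show that
$$\mathbb E[h(Z)\mid Z<1]\le\mathbb E[h(Z)\mid Z>1].\tag{7}$$
For $u>0$ let $a(u)<1<b(u)$ be the two solutions of $d(z)=u$.

We first show that $h(a)\le h(b)$. Put $A=1-a$ and $B=b-1$. The function $w\mapsto d(1+wB)-d(1-wA)$ vanishes at 0 and at 1. Its derivative is
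$$\frac{w(A+B)(B-A-wAB)}{(1+wB)(1-wA)},$$
which can change sign only from positive to negative. So the function is nonnegative on $[0,1]$. Summing over $w=w_i$ gives $h(a)\le h(b)$.

Next we show that $U=d(Z)$ is stochastically larger given $Z>1$ than given $Z<1$. On either branch $dz/du=z/(z-1)$, so the conditional density of $U$ is proportional to $e^{-qu/2}z^{(s-q)/2}/|z-1|$. The ratio of the two conditional densities is thus proportional to
$$\Big(\frac ba\Big)^{(s-q-1)/2}\cdot\frac{\sqrt b/(b-1)}{\sqrt a/(1-a)}.$$
The first factor is nondecreasing in $u$ because $s\ge q+1$. The logarithmic derivative of the second is
$$\frac{a+1}{2(a-1)^2}-\frac{b+1}{2(b-1)^2}.\tag{8}$$
The function $d(z)-\frac{(z-1)^2}{z+1}=\frac{2(z-1)}{z+1}-\ln z$ is decreasing and vanishes at 1. Hence
$$\frac{(a-1)^2}{a+1}\le u\le\frac{(b-1)^2}{b+1},$$
and (8) is nonnegative. The likelihood ratio is therefore nondecreasing, which implies the stochastic order.

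Since $h(b(u))$ increases with $u$, the two facts give
$$\mathbb E[h(a(U))\mid Z<1]\le\mathbb E[h(b(U))\mid Z<1]\le\mathbb E[h(b(U))\mid Z>1].$$
This is (7). □

Our main result follows at once.

**Theorem 2.** *Let $W\in\mathcal W_q$ and $s\ge q+1$. Algorithm 1 returns a projection $Q$ of rank at most $s$, with range inside that of $W$, such that*
$$\Pr[x^\top Qx<x^\top Wx]\le F_s(q)\qquad\text{for every }x\in\mathbb R^n.$$
*Consequently, for instances of rank one and $s\ge\beta r+1$, the Proper Close to Subspace problem can be solved in polynomial time with expected error at most $F_s(\beta r)$.*

*Proof.* If $\operatorname{rank}W\le s$, then $Q\succeq W$. Otherwise $W(z)\succeq W$ for $z\ge1$, so Lemma 3 bounds the probability by $\Pr[\tau<1]$. Now apply Lemma 4. For the second claim, the matrix being rounded lies in $\mathcal W_{\beta r}$ and reaches $\beta\theta$ on every positive example. □

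**Tightness of the Bound:** Theorem 1 shows that the error is optimal for efficient algorithms, under the assumptions stated there. The rounding bound is also optimal unconditionally. Take $W=\frac qnI$ and a uniformly random unit vector $x$. For any projection $Q$ of rank $s$, the variable $n\,x^\top Qx$ tends in law to $\chi^2_s$ as $n\to\infty$.

**Time Complexity:** The rounding needs $O(n^3)$ operations and one draw from a one dimensional log-concave density. The parameters $r$ and $s$ may be part of the input. The best of $O(1/\delta)$ roundings has error at most $F_s(\beta r)+\delta$ with probability $0.9$.

**Noisy Case:** Suppose the target misses a $\delta$ fraction of the positive examples. Among the $W\in\mathcal W_r$ that annihilate the negative instances, minimize the average of the hinge loss $(1-\operatorname{tr}(WX_t)/\theta)_+$ over the positive ones. The minimum is at most $\delta$, so all but a $\sqrt\delta$ fraction reach $(1-\sqrt\delta)\theta$. At the threshold $(1-\sqrt\delta)\beta\theta$, the expected error after rounding is at most $F_s(\beta r)+\sqrt\delta$. As $\delta\to0$ this matches the second part of Theorem 1 for all $s\ge\beta r+1$.

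**Generalization Bounds:** Our hypotheses are linear threshold functions of $X$. For independent examples, a sample of size $O(n^2/\delta^2)$ therefore suffices to keep the true misclassification rate within $\delta$ of the empirical one, with probability $0.9$. Conversely, Theorem 1 applies to learners of this hypothesis form, by taking the uniform distribution on the hard sample.

## 6. Instance Matrices of Higher Rank

A general instance is a sum of matrices $x_jx_j^\top$. Lemma 3 says nothing about the joint law of the $x_j^\top Qx_j$, and a union bound would lose a factor of $n$. Convexity reduces the loss to a constant.

**Theorem 3.** *Let $W\in\mathcal W_q$ and $s\ge q+4$. For every $X\succeq0$, the output of Algorithm 1 satisfies*
$$\Pr[\operatorname{tr}(QX)<\operatorname{tr}(WX)]\le4F_s(q).$$

*Proof.* We may assume that $\operatorname{rank}W>s$. Let $C=W(I-W)$. The eigenvalues of $W-W(z)$ are $w_i(1-w_i)(1-z)/(1-w_i+zw_i)$, and each denominator lies between $1$ and $z$. Hence for all $z>0$,
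$$W-W(z)\preceq(1/z-1)\,C.$$

Write $X=\sum_jx_jx_j^\top$. Terms with $x_j^\top Cx_j=0$ have $x_j^\top Qx_j=x_j^\top Wx_j$ and can be dropped. If no terms remain, there is nothing to prove. For the others define
$$Y_j=1+\frac{x_j^\top(W-Q)x_j}{x_j^\top Cx_j}.$$
By Lemma 3, each $Y_j$ is stochastically at most $1/\tau$. The event in the theorem is $Y>1$, where $Y$ is the average of the $Y_j$ with weights proportional to $x_j^\top Cx_j$.

The distribution function $\Phi$ of $\ln\tau$ is log-concave, because its density is. By (5), $\psi'(\xi)\ge2$ for $\xi\le0$, so $\lambda=\Phi'(0)/\Phi(0)\ge2$. The tangent to $\ln\Phi$ at zero gives $\Pr[1/\tau>u]\le\Phi(0)u^{-\lambda}$ for all $u>0$. With $c=1-1/\lambda$, the inequalities of Markov and Jensen yield
$$\Pr[Y>1]\le\frac{\mathbb E(Y-c)_+}{1-c}\le\lambda\int_c^\infty\Phi(0)u^{-\lambda}\,du=\Phi(0)\Big(1-\frac1\lambda\Big)^{-\lambda}\le4\Phi(0).$$
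Finally, $\Phi(0)\le F_s(q)$ by Lemma 4. □

**Corollary 1.** *Let $X_1,\dots,X_m\succeq0$ and $\theta_1,\dots,\theta_m$ be given, and suppose that some projection $P$ of rank $r$ has $\operatorname{tr}(PX_t)\ge\theta_t$ for all $t$. Put $L=\ln(8m)$. In randomized polynomial time one can find a projection of rank at most*
$$\lceil r+2\sqrt{rL}+4L\rceil$$
*that meets all $m$ thresholds. If $r>4L$, one can also find a projection of rank at most $r$ that meets them all up to the factor $1-2\sqrt{L/r}$.*

*Proof.* Find $W\in\mathcal W_r$ that meets the thresholds. For the first claim, round $W$ with $q=r$ and the stated rank $s$. For the second, round $(1-2\sqrt{L/r})W$ with $q=r-2\sqrt{rL}$ and $s=r$. In both cases $q\le s-2\sqrt{sL}$ and $q\le s-4$. By Theorem 3 and (1), some constraint fails with probability at most $4me^{-L}=\frac12$. □

## 7. Winnowing with Subspaces

We now combine the rounding with Symmetric Matrix Winnow. The parameter is kept in $\mathcal W_r$ by a projection with respect to the quantum relative entropy
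$$\Delta(A,B)=\operatorname{tr}(A\log A-A\log B+B-A).$$
The example in trial $t$ may depend on all earlier trials, but not on the random hypothesis $Q_t$.

---

**Algorithm 2** Proper Matrix Winnow$(r,s,\theta,\gamma)$, for $0<\gamma\le\frac14$ and $0<\theta\le r$

Set $W_1=\frac rnI$ and $\kappa=\gamma\theta/(2s+8)$. For $t=1,\dots,T$:

1. If the eigenvalues of $W_t$ below $\kappa$ sum to less than $\gamma\theta$, set them to zero to obtain $W_t'$. Otherwise let $W'_t=W_t$.
2. Draw $Q_t$ by Inverse Volume Rounding$(W_t',s)$.
3. Receive $X_t$. Predict $+1$ if and only if $\operatorname{tr}(Q_tX_t)\ge(1-2\gamma)\theta$.
4. Receive $y_t$. Let $\eta_t=-1$ if $y_t=-1$. Let $\eta_t=\gamma$ if $y_t=+1$ and $\operatorname{tr}(W_tX_t)<(1-\gamma)\theta$. Otherwise let $\eta_t=0$.
5. Set $W_{t+1}=\arg\min_{W\in\mathcal W_r}\Delta\big(W,\exp(\log W_t+\eta_tX_t)\big)$.

---

**Theorem 4.** *Suppose that $0\preceq X_t\preceq I$ and that (6) holds. The expected number of mistakes of Algorithm 2 is at most*
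$$\epsilon T+\Big(\frac2{\gamma^2\theta}+\frac{16(s+4)}{\gamma\theta^2}\Big)\,r\ln\frac nr.$$
*Here $\epsilon=F_s(r)$ for instances of rank one and $s\ge r+1$, and $\epsilon=4F_s(r)$ for arbitrary instances and $s\ge r+4$.*

*Proof.* The proof of Theorem 2 in Warmuth (2007) gives the following inequality for the unprojected update. The projection preserves it because $P\in\mathcal W_r$ (Herbster & Warmuth, 2001):
$$\Delta(P,W_t)-\Delta(P,W_{t+1})\ge\eta_t\operatorname{tr}(PX_t)+(1-e^{\eta_t})\operatorname{tr}(W_tX_t).$$
The right side is at least $\frac12\operatorname{tr}(W_tX_t)$ when $\eta_t=-1$. It is at least $\gamma^2\theta/2$ when $\eta_t=\gamma$, since $(e^\gamma-1)(1-\gamma)\le\gamma-\gamma^2/2$.

Let $\Delta_1=\Delta(P,W_1)=r\ln\frac nr$. Summing over trials shows that at most $2\Delta_1/(\gamma^2\theta)$ trials have $\eta_t=\gamma$, and that
$$\sum_{t:\,y_t=-1}\operatorname{tr}(W_tX_t)\le2\Delta_1.\tag{9}$$
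In every other positive trial we have $\operatorname{tr}(W_t'X_t)\ge(1-2\gamma)\theta$. By Theorem 2 or 3, a mistake then has probability at most $\epsilon$.

For the negative trials we claim that $\mathbb EQ_t\preceq(2/\kappa)W_t$. If the small eigenvalues were removed, then $Q_t\preceq W_t/\kappa$ always.

If they were kept, each eigenvalue $w<\kappa$ contributes at least $w/(2\kappa)$ to $\operatorname{tr}W_t(z)$ for $z\ge1/\kappa$. This trace is then at least $\gamma\theta/(2\kappa)=s+4$. By (5), $\psi'\le-2$ in this range, so $\Pr[\tau>u/\kappa]\le u^{-2}$ for $u\ge1$. It follows that $\mathbb E\max(1,\tau)\le2/\kappa$. Lemma 3 gives $\mathbb EQ_t=\mathbb EW_t(\tau)$, and $W_t(z)\preceq\max(1,z)W_t$. This proves the claim.

By Markov's inequality, a negative trial is a mistake with probability at most $4\operatorname{tr}(W_tX_t)/(\kappa\theta)$. Summing with (9) completes the proof. □

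With $s=r+O(\sqrt{r\log T}+\log T)$ the term $\epsilon T$ is at most one. The algorithm then predicts with a subspace in every trial, and its mistake bound is still logarithmic in $n$.

## 8. Conclusion

The full rank parameter of Matrix Winnow can be turned into a subspace, and the cost of doing so is a chi-square tail that does not depend on the dimension. Under the assumptions of Theorem 1, no efficient method has a smaller worst-case error on vector instances. The logarithmic factor of Set Cover disappears once the hypothesis need not be diagonal.

Three gaps remain. When $F_s(\beta r)>1/(s+2)$, our matching lower bound needs ETH and a little noise, and we do not know whether it is NP-hard. For instances of higher rank, we do not know whether some other rounding removes the factor 4. Finally, our upper bound requires $s\ge\beta r+1$, which leaves out the case of equal ranks and an unchanged threshold.
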